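# How Stable Can a No-Regret Algorithm Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game, low external regret implies low $m$-memory policy regret when the opponent's algorithm is *stable*, meaning that its strategies change little if its last $m$ observations are replaced. Arora, Dinitz, Marinov and Mohri (2018) proved this and showed that multiplicative weights has stability $O(m\sqrt T)$ over $T$ rounds. We determine the best stability available to any algorithm with regret $R$. It is $\Theta(\min\{T,mT/R\})$ for $R$ below a constant multiple of $\sqrt{mT}$, and zero above another such multiple. Thus, at regret $O(\sqrt T)$, the order $m\sqrt T$ and the restriction $m=o(\sqrt T)$ are optimal in every game where the player has no dominant action. We also find the leading constant, for every norm. When $m+\sqrt T\ll R\ll\sqrt{mT}$, the optimum is $(1+o(1))DmT/(2R)$, where $D$ is the least range of a strongly convex regularizer. This is a quarter of the usual bound for follow-the-regularized-leader. The lower bound extends to policy regret if the guarantee must cover all memories up to $m$. For a single memory known in advance, we show that policy regret $O(\sqrt T+m)$ is possible.

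## 1 Introduction

When two learning algorithms play a repeated game, each reacts to the actions of the other. External regret ignores this reaction. It compares a player's utility with that of the best fixed action while holding the opponent's strategies fixed. The $m$-memory policy regret lets the opponent respond as though that action had been played in the preceding $m$ rounds.

Arora et al. (2018) connected the two notions through stability. An algorithm has stability $S$ if replacing its last $m$ observations changes its strategies by at most $S$, summed over all rounds. Their Theorem 3.4 bounds a player's policy regret by that player's external regret plus a multiple of the opponent's stability. Their Theorems A.3 and A.4 give $S=m\sqrt T$ for multiplicative weights (MWU) and Exp3. The resulting guarantee is sublinear only for $m=o(\sqrt T)$.

We ask whether another algorithm could do better. Known results leave a large gap. An algorithm with regret $R$ and stability $S$ is within $S$ of one that ignores its last $m$ observations, so the lower bound for delayed prediction gives $R+S=\Omega(\sqrt{mT})$. This leaves open the possibility of regret $O(\sqrt T)$ with sublinear stability for every $m=o(T)$.

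Our main result (Theorem 3.3) closes the gap. Once $R$ falls a constant factor below $\sqrt{mT}$, every algorithm has stability $\Omega(\min\{T,mT/R\})$. For sublinear $R$, sublinear stability therefore requires $m=o(R)$. The lower bound has the exact leading constant, which we match with a new algorithm. The bound is not explained by how far the strategies must move, since the least movement over windows of length $m$ is polynomially smaller (Theorem 3.5).

We then turn to policy regret itself. Theorem 4.1 shows that, for every algorithm with regret $R$, some opponent with zero external regret suffers policy regret of the same order for some memory $j\le m$. Finally, Theorem 4.3 shows that the quantifier over $j$ is necessary. For one prescribed memory $m$, a small correction to MWU improves $O(m\sqrt T)$ to $O(\sqrt T+m)$.

## 2 Related work

Policy regret goes back to Merhav et al. (2002) and Arora et al. (2012). The lower bounds of Dekel et al. (2014) and Kumar et al. (2023) concern a learner facing utilities with memory that were designed to be hard. Our question is how much memory a no-regret learner must create for its opponent. Liu et al. (2026) study richer comparators in repeated games and note that stability is a restrictive assumption.

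One-step stability was studied by Ross and Bagnell (2011) and Saha et al. (2012). Trade-offs between regret and switching appear in Altschuler and Talwar (2018) and Sherman and Koren (2021). The closest lower bound we know is that of Weinberger and Ordentlich (2002) for delayed prediction. We use two ideas from their work: repeating a random reward throughout a block, and interleaving copies of an algorithm.

Srebro et al. (2011) and Gatmiry et al. (2024) relate the best strongly convex regularizer to minimax regret, up to logarithmic and constant factors respectively. Like them, we obtain a potential from a supremum over martingales, an idea that goes back to Pisier (1975). Our algorithm counts recent rewards twice, as optimistic methods do (Rakhlin and Sridharan, 2013). Proposition 4.2 adapts the commitment argument of Deng et al. (2019).

## 3 Stability versus external regret

**Game definition:** Players 1 and 2 have finite action sets $\mathcal A_1,\mathcal A_2$ and utilities $u_1,u_2$ with values in $[0,1]$, extended bilinearly. We write $k=|\mathcal A_1|\ge2$. The game $\mathcal G_k$ has $\mathcal A_2=\{0,1\}^k$ and $u_1(i,b)=b_i$.

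It is convenient to work with general linear rewards. Let $K$ be a compact convex set, with more than one point, in a finite-dimensional normed space. Let $B$ be the unit ball of the dual norm $\|\cdot\|_*$, and let $h(x)=\max_{p\in K}\langle x,p\rangle$. For games, $K$ is the simplex translated into the zero-sum hyperplane, with the total variation norm $\frac12\|\cdot\|_1$. Then $B$ is $[0,1]^k$ modulo constant vectors.

**Algorithm of the player:** An algorithm $f$ maps past rewards $g_1,\dots,g_{t-1}\in B$ to a strategy $p_t=f(g_{1:t-1})\in K$. In a game, its inputs are the actions of player 2. It may depend on $m$, $R$ and $T$. It has regret at most $R$ if, on every sequence,
$$h\Big(\sum_{t=1}^Tg_t\Big)-\sum_{t=1}^T\langle g_t,p_t\rangle\le R.$$

**Definition 3.1** (after Arora et al., 2018). The *stability* of $f$ is
$$S_m(f)=\sup_{g_{1:T}}\ \sum_{t=1}^T\ \sup_{g'}\|f(g_{1:t-1})-f(g'_{1:t-1})\|,$$
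where $g'_{1:t-1}$ may differ from $g_{1:t-1}$ only in its last $m$ entries. Let $S^*(m,R,T)$ be the infimum of $S_m(f)$ over algorithms with regret at most $R$.

Replacing a randomized algorithm by its mean preserves its expected regret on each fixed sequence. By Jensen's inequality, it does not increase its stability. Our lower bounds therefore cover randomized algorithms, including those with bandit feedback.

**Definition 3.2.** A *potential* is a differentiable convex function $\Phi\ge h$ such that, for all $x$ and $z$,
$$\nabla\Phi(x)\in K,\qquad \Phi(x+z)\le\Phi(x)+\langle z,\nabla\Phi(x)\rangle+\tfrac12\|z\|_*^2.$$
Let $D$ be the infimum of $\Phi(0)$ over all potentials.

A closed convex function is 1-strongly convex exactly when its conjugate is 1-smooth in the dual norm (Kakade et al., 2012). Hence $D$ is the least range of a 1-strongly convex function on $K$, and $0<D<\infty$.

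**Theorem 3.3.** *There are constants $c,C>0$, depending only on $K$ and the norm, such that the following hold for $1\le m\le T$.*

*(a) If $R\ge C\sqrt{mT}$, then $S^*=0$.*

*(b) If $C\sqrt T\le R\le c\sqrt{mT}$, then $S^*=\Theta(\min\{T,mT/R\})$.*

*(c) If $m=o(R)$ and $R=o(\sqrt{mT})$, then*
$$S^*\ge(1-o(1))\frac{DmT}{2R}.$$
*If also $\sqrt T=o(R)$, then $S^*=(1+o(1))DmT/(2R)$.*

**Corollary 3.4.** *In every finite game where player 1 has no action that is optimal against all of $\mathcal A_2$, statements (a) and (b) hold with constants depending on the game. In $\mathcal G_k$, statement (c) holds with the constant $D=D_k$ of the simplex. Here*
$$D_2=\tfrac18,\qquad \tfrac18\mu_k^2\le D_k\le\tfrac14\ln k,$$
*where $\mu_k\sim\sqrt{2\ln k}$ is the expected maximum of $k$ independent standard Gaussians.*

### 3.1 Sketch of proof of the main result

For the lower bound, the adversary plays *bursts*, each of which repeats a random reward about $m$ times. A learner that responds weakly to about $(R/m)^2$ bursts exceeds regret $R$. Playing bursts continually is not enough, however. A learner that responds strongly earns a surplus, and can then afford to ignore recent rewards.

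Our adversary therefore starts a burst only when the learner would respond weakly, and otherwise plays zero. The learner must remain ready to respond in almost every round, and it earns nothing for being ready. The best sequence of bursts solves an optimal stopping problem whose value tends to $D$.

The upper bound improves the usual estimate $2DmT/R$ for follow-the-regularized-leader (FTRL) by two factors of two. First, we assign short blocks to several copies in turn, so that on average only half a block affects the current strategy. Second, each copy overshoots, which makes any appreciable movement profitable. Either the actual strategy usually stays near the center of its possible perturbations, or the profit pays for a switch to an algorithm of stability zero.

### 3.2 Relation of stability to movement

Arora et al. (2018) prove that MWU is stable by bounding how far it moves in $m$ rounds. The corresponding cumulative quantity is
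$$M_m(f)=\sup_{g_{1:T}}\sum_{t=1}^T\|p_t-p_{t-m}\|,\qquad\text{where }p_t=p_1\text{ for }t\le0.$$
It measures the effect of deleting the last $m$ observations. For $m=1$ it is essentially the stability of Saha et al. (2012).

**Theorem 3.5.** *For suitable $c,C>0$, if $m\le T$ and $C\sqrt T\le R\le c\sqrt{mT}$, then the infimum of $M_m(f)$ over algorithms with regret at most $R$ is*
$$\Theta\Big(\min\Big\{T,\sqrt{mT\log(mT/R^2)}\Big\}\Big).$$

Thus, for $R=C\sqrt T$ and large $m\le\sqrt T$, deletion costs $\Theta(\sqrt{mT\log m})$ while replacement costs $\Theta(m\sqrt T)$.

## 4 Policy regret

Suppose that player 1 uses $f$ and player 2 plays $b_{1:T}$. Write $b^j$ for $j$ repetitions of $b$. The $j$-memory policy regret of player 2 is
$$P_j=\max_{b\in\mathcal A_2}\sum_{t=1}^T\big[u_2(f(b_{1:t-1-j}\,b^j),b)-u_2(p_t,b_t)\big],$$
where the whole history is replaced if it is shorter than $j$. Definition 3.1 of Arora et al. (2018) also counts the current round, which shifts the index by one.

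The external regret of player 2 is $P_0$. In total variation, the argument of their Theorem 3.4 gives
$$\max_{j\le m}P_j\le P_0+S_m(f).\tag{1}$$
One might hope to beat (1) through cancellation between rounds. The next theorem rules this out for algorithms that do not know $u_2$.

**Theorem 4.1.** *Let $f$ have regret at most $R$ in $\mathcal G_k$. There are a utility $u_2$, under which every algorithm of player 2 has zero external regret, and a fixed sequence $b_{1:T}$ such that*
$$\max_{j\le m}P_j=\Omega(\min\{T,mT/R\}),$$
*provided $m\le T$ and $C\sqrt T\le R\le c\sqrt{mT}$, for suitable $c,C$ depending on $k$. If instead $m=o(R)$ and $R=o(\sqrt{mT})$, one can ensure*
$$\max_{j\le m}P_j\ge(\kappa_k-o(1))\frac{mT}{R},\qquad \kappa_2=\frac1{16},\quad\kappa_k=\frac{\mu_k^2}{16}\ \ (k\ge3).$$

When $\sqrt T=o(R)$, inequality (1) and Corollary 3.4 show that this constant is exact for $k=2$ and asymptotically exact as $k\to\infty$.

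For memories much larger than $R$, even two algorithms designed together for a known game must fail.

**Proposition 4.2.** *Let both players have actions $\pm1$, with $u_1=(1+ab)/2$ and $u_2=(3-ab+2a)/6$. Suppose each has expected external regret at most $R$ against every adaptive opponent. Then, for $1\le m<T$,*
$$\frac1m\sum_{j=1}^m\mathbb E P_j\ge\frac T6-\frac{3RT}m-m-3R.$$

Both results involve a range of memories. For a single memory, cancellation is possible.

**Theorem 4.3.** *For every $m$ and $T$ there is an algorithm that observes the opponent's actions, does not use $u_2$, and has regret at most $2\sqrt{T\ln k}+4m\ln k$, such that for every $u_2$ and $b_{1:T}$,*
$$P_m\le P_0+\tfrac12\sqrt{T\ln k}+\tfrac m8.$$

If both players use this algorithm in a fixed game, their external regrets and their $m$-memory policy regrets are all $O(\sqrt T+m)$.

## 5 Discussion

The $m\sqrt T$ guarantee of Arora et al. (2018) has the optimal order, both as a stability bound and as a policy regret bound covering all memories up to $m$. For $m+\sqrt T\ll R\ll\sqrt{mT}$, the FTRL estimate can be improved by exactly a factor of four. We have not determined the leading constant when $R$ is of order $\sqrt T$, $m$ or $\sqrt{mT}$. Our algorithms use full information and a known horizon, and the optimal constant under bandit feedback remains open.

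## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- R. Arora, M. Dinitz, T. V. Marinov, and M. Mohri. Policy regret in repeated games. *NeurIPS*, 2018. arXiv:1811.04127.
- O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
- K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.
- R. Kumar, S. Dean, and R. Kleinberg. Online convex optimization with unbounded memory. *NeurIPS*, 2023.
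- M. Liu, A. Ozdaglar, T. Yu, and K. Zhang. Regret minimization with adaptive opponents in repeated games. *COLT*, 2026. arXiv:2606.06486.
- N. Merhav, E. Ordentlich, G. Seroussi, and M. Weinberger. On sequential strategies for loss functions with memory. *IEEE Trans. Inf. Theory*, 2002.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- S. Ross and J. A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.
- A. Saha, P. Jain, and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.
- U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. *COLT*, 2021.
- N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

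---

# Supplementary Material

## A Proofs of results from Section 3

### A.1 Auxiliary results

Throughout, $L=m+1$. For a potential $\Phi$, put $\Phi_\eta(x)=\Phi(\eta x)/\eta$, so that $\Phi_\eta\ge h$. Convexity and smoothness give the standard inequalities
$$\frac{\|\nabla\Phi_\eta(x+z)-\nabla\Phi_\eta(x)\|^2}{2\eta}\le\Phi_\eta(x+z)-\Phi_\eta(x)-\langle z,\nabla\Phi_\eta(x)\rangle\le\frac\eta2\|z\|_*^2.\tag{2}$$
In particular, $\nabla\Phi_\eta$ is $\eta$-Lipschitz.

FTRL plays $\nabla\Phi_\eta(g_1+\dots+g_{t-1})$. Telescoping (2) bounds its regret over $n$ rounds by $\Phi(0)/\eta+\eta n/2$. Its stability is at most $T\min\{2\eta m,\operatorname{diam}K\}$. Taking $\eta=2\Phi(0)/R$ proves the upper bound in Theorem 3.3(b).

The *delayed algorithm* assigns rounds cyclically to $L$ separate copies of FTRL with $\eta=\sqrt{2\Phi(0)L/T}$. It has stability zero. Since $h$ is subadditive, its regret over at most $T$ rounds is at most $\sqrt{2\Phi(0)LT}$. This proves Theorem 3.3(a).

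A *plan* is a finite tree. Each internal node carries a finitely supported distribution $\nu$ on $B$, symmetric about zero, and has one child for each point of the support. We run a plan by drawing $v\sim\nu$ and moving to the corresponding child until we reach a leaf. Let $X$ be the sum of the draws and $\tau$ their number. The *$\varepsilon$-value* of the plan is $\mathbb E[\varepsilon h(X)-\varepsilon^2\tau/2]$.

**Lemma A.1.** *Every $\varepsilon$-value is at most $D$, and the supremum over plans tends to $D$ as $\varepsilon\to0$.*

*Proof.* Let $V_\varepsilon(x)$ be the supremum over plans of $\mathbb E[h(x+\varepsilon X)-\varepsilon^2\tau/2]$. Let $X_i$ be the sum of the first $i$ draws. For any potential, $\Phi(x+\varepsilon X_i)-\varepsilon^2i/2$ is a supermartingale. Hence $V_\varepsilon(0)\le D$.

The function $V_\varepsilon$ is convex and satisfies
$$V_\varepsilon\ge h,\qquad V_\varepsilon(x+z)\le V_\varepsilon(x)+h(z).\tag{3}$$
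Starting with a uniform draw from $\{v,-v\}$ and continuing with nearly optimal plans gives
$$V_\varepsilon(x+\varepsilon v)+V_\varepsilon(x-\varepsilon v)-2V_\varepsilon(x)\le\varepsilon^2\qquad(v\in B).$$
Thus $i\mapsto V_\varepsilon(x+i\varepsilon v)-i^2\varepsilon^2/2$ is concave on the integers.

By (3), the functions $V_\varepsilon$ are uniformly Lipschitz. The Arzelà–Ascoli theorem gives a locally uniform limit $V$ along a sequence $\varepsilon\to0$, with $V(0)=\liminf_{\varepsilon\to0} V_\varepsilon(0)$. This limit is convex and satisfies (3). Moreover, $s\mapsto V(x+sv)-s^2/2$ is continuous and midpoint concave, hence concave, for every $v\in B$.

For a subgradient $p$ of $V$ at $x$, it follows that
$$0\le V(x+z)-V(x)-\langle z,p\rangle\le V(x+z)+V(x-z)-2V(x)\le\|z\|_*^2.$$
So $V$ is differentiable. The concavity along lines now gives the smoothness inequality of Definition 3.2. Finally, (3) implies $\langle z,\nabla V(x)\rangle\le h(z)$ for all $z$, so $\nabla V(x)\in K$. Therefore $V$ is a potential and $V(0)\ge D$. ∎

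### A.2 Proof of the lower bounds in Theorem 3.3

Fix $\gamma\in(0,1)$. Let the random length $\ell$ equal $L$ with probability $1-\gamma$, and each of $1,\dots,m$ with probability $\gamma/m$. A *burst* from $\nu$ draws $v\sim\nu$ and an independent $\ell$, and plays $v$ for $\ell$ rounds.

If the burst starts at a history $y$ of length at most $T-L$, the learner's expected reward during it is
$$\rho(y,\nu)=\sum_{j=1}^m\mathbb P(\ell>j)\,\mathbb E_{v\sim\nu}\langle v,f(yv^j)\rangle.$$
The term $j=0$ is absent because $v$ has mean zero.

**Lemma A.2.** *Let $m<T$ and $d>0$, and let $f$ have regret at most $R$. Suppose a plan has $\varepsilon$-value greater than $d$, where $\varepsilon=dL/R$. Then there are a sequence $g_{1:T}$ and distributions $\nu_s$ from the plan such that*
$$\frac1L\sum_{s=0}^{T-L}\rho(g_{1:s},\nu_s)\ge(1-\gamma)\frac{dL(T-m)}{2R}-\frac{DR}{\gamma(1-\gamma)d}.\tag{4}$$
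*This remains true if $f$ takes values outside $K$. Only the reward $0$ and the rewards appearing in the plan are used.*

*Proof.* Put $\eta=(1-\gamma)d/R$ and $\theta=\eta L^2/2=(1-\gamma)L\varepsilon/2$.

*The adversary.* Start at the root of the plan. A *decision point* is a history $y$ of length at most $T-L$ at which no burst is in progress and the current node is internal. Let $\nu$ be the distribution at that node.

- If $\rho(y,\nu)>\theta$, play $0$ for one round.
- Otherwise, play a burst from $\nu$. Move to the child $v$ if $\ell=L$, and stay at the same node if $\ell\le m$.

Once a leaf is reached, or too few rounds remain for another decision point, play $0$ until the end. Let $F$ be the event that no leaf is reached.

Call $(\theta-\rho(y,\nu))_+$ the *deficit* at $y$, and set it to zero if $y$ is longer than $T-L$. Let $A$ be the total deficit at decision points, $N$ the number of bursts, and $Y=\sum_tg_t$. The learner's expected reward is $\theta\,\mathbb EN-\mathbb EA$. Hence
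$$R\ge\mathbb E[h(Y)-\theta N]+\mathbb EA.\tag{5}$$

*Deficits at decision points.* On $F$, continue drawing bursts, without the learner, until the plan reaches a leaf. Let $\bar N$ and $\bar Y$ be the resulting totals. Then $\mathbb E\bar N=\mathbb E\tau/(1-\gamma)$. Given the path through the plan, the bursts with $\ell\le m$ have mean zero. Jensen's inequality gives $\mathbb Eh(\bar Y)\ge L\,\mathbb Eh(X)$, and so
$$\mathbb E[h(\bar Y)-\theta\bar N]\ge\frac L\varepsilon\,\mathbb E[\varepsilon h(X)-\varepsilon^2\tau/2]>R.\tag{6}$$

By (2), adding a burst raises the expectation of $\Phi_\eta$ by at most $\eta L^2/2=\theta$. The continuation has bounded increments and finite expected length, so optional stopping applies to it. Taking the infimum over potentials, we get
$$\mathbb E[h(\bar Y-Y)-\theta(\bar N-N)]\le\mathbb P(F)\,D/\eta.\tag{7}$$
Since $h(\bar Y)\le h(Y)+h(\bar Y-Y)$, inequalities (5)–(7) imply
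$$0\le\mathbb EA<\mathbb P(F)\,D/\eta.$$
In particular, $\mathbb P(F)>0$.

*Deficits inside bursts.* Consider a burst that starts at $(y,\nu)$ and draws $v$. Its interior histories are among $yv^i$ for $1\le i\le m$, and we measure their deficits with the same $\nu$. With probability $\gamma/m$ the burst ends exactly at $yv^i$. The node is then unchanged, so the deficit at $yv^i$ is counted in $A$. Different bursts have different endpoints. The expected total deficit at interior histories is therefore at most $(m/\gamma)\,\mathbb EA$.

Let $\Lambda\ge0$ be the total deficit at decision points and interior histories. We have shown that $\mathbb E\Lambda\le(L/\gamma)\,\mathbb EA$. Hence some outcome in $F$ has $\Lambda\le LD/(\gamma\eta)$. On $F$, every prefix of length $0,\dots,T-L$ is a decision point or an interior history. For this outcome,
$$\sum_{s=0}^{T-L}\rho(g_{1:s},\nu_s)\ge\theta(T-m)-\frac{LD}{\gamma\eta},$$
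which is (4). ∎

Since each $\nu_s$ has mean zero, we can subtract the actual strategies:
$$\rho(g_{1:s},\nu_s)=\sum_{j=1}^m\mathbb P(\ell>j)\,\mathbb E_{v\sim\nu_s}\langle v,f(g_{1:s}v^j)-p_{s+j+1}\rangle.\tag{8}$$
Each difference results from replacing at most the last $m$ rewards before round $s+j+1$. For each $j$, the sum over $s$ is thus at most $S_m(f)$. It follows that $S_m(f)$ is at least the right side of (4).

For part (c), fix $d<D$ and $\gamma$. Since $m=o(R)$, we have $\varepsilon\to0$, and Lemma A.1 supplies the plan. The assumptions also give $m=o(T)$ and $R=o(mT/R)$. Letting $d\uparrow D$ and $\gamma\downarrow0$ proves the bound.

For part (b), choose $\varepsilon_0$ so that plans of value greater than $D/2$ exist for all $\varepsilon\le\varepsilon_0$. Apply (4) with $d=D/2$, $\gamma=1/2$ and memory $m'=\min\{m,\lfloor\varepsilon_0R/D\rfloor\}$. For large $C$ and small $c$ we have $1\le m'\le T/2$, so
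$$S_m(f)\ge S_{m'}(f)\ge\frac{Dm'T}{16R}-8R.$$
The first term is $\Omega(\min\{T,mT/R\})$, while $R\le c\min\{T,mT/R\}$. Taking $c$ small finishes the proof. ∎

### A.3 Proof of the upper bound in Theorem 3.3(c)

*Overshooting FTRL* has parameters $\eta,\delta>0$ and keeps vectors $x,z$, both initially zero. Its *anchor* is $\nabla\Phi_\eta(x)$. In each round it does the following.

1. Play $\nabla\Phi_\eta(x+2z)$, observe $g$, and set $z\leftarrow z+g$.
2. If $\nabla\Phi_\eta(x+z)$ or $\nabla\Phi_\eta(x+2z)$ is at distance at least $\delta$ from the anchor, *reset* by setting $x\leftarrow x+z$ and $z\leftarrow0$.

The sum of all rewards is $x+z$, so $\nabla\Phi_\eta(x+z)$ is the ordinary FTRL point. At the start of every round, both that point and the strategy played are within $\delta$ of the anchor. A reset moves the anchor by at most $\delta+\eta$.

**Lemma A.3.** *After $n$ rounds with $q$ resets, the regret of overshooting FTRL is at most $\Phi(0)/\eta+\eta n-q\delta^2/(8\eta)$.*

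*Proof.* Split the rounds into segments at the resets. Consider a segment of length $n'$ with initial vector $x$ and reward sum $z$. By the upper bound in (2), the learner earns at least
$$\tfrac12[\Phi_\eta(x+2z)-\Phi_\eta(x)]-\eta n'=\Phi_\eta(x+z)-\Phi_\eta(x)+\tfrac12H-\eta n',$$
where $H=\Phi_\eta(x+2z)-2\Phi_\eta(x+z)+\Phi_\eta(x)$.

Let $\alpha$ and $\beta$ be the distances from $\nabla\Phi_\eta(x+z)$ to $\nabla\Phi_\eta(x)$ and $\nabla\Phi_\eta(x+2z)$. Applying the lower bound in (2) twice at $x+z$ gives $H\ge(\alpha^2+\beta^2)/(2\eta)\ge0$. If the segment ends in a reset, then $\alpha+\beta\ge\delta$, so $H/2\ge\delta^2/(8\eta)$. Sum over the segments and use $\Phi_\eta\ge h$. ∎

*The algorithm.* Fix a potential $\Phi$, an integer $n\ge1$ and a number $\lambda>0$. Set
$$r=\Big\lceil\frac mn\Big\rceil,\qquad\eta=\frac{(1+\lambda)(n+1)\Phi(0)}R,\qquad\delta=\lambda\eta r,\qquad q=\Big\lceil\frac{8\eta\sqrt{2\Phi(0)LT}}{\delta^2}\Big\rceil.$$
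Assign blocks of $r$ consecutive rounds cyclically to $n+1$ copies of overshooting FTRL. Each copy sees only its own rounds. If the total number of resets reaches $q$ in round $t_0$, switch to a fresh delayed algorithm in round $t_0+m+1$.

*Regret.* If the switch occurs, the negative terms in Lemma A.3 cover the regret of the delayed algorithm. In either case, subadditivity of $h$ bounds the total regret by $R/(1+\lambda)+\eta T$. This is eventually at most $R$, because $\eta T=O(T/R)=o(R)$.

*Stability.* Whether the switch has occurred by round $t$, and when, depends only on $g_{1:t-m-1}$. So a replacement cannot affect the switch, and rounds after it contribute nothing.

Consider a round $t$ before the switch, with $j<r$ earlier rounds in its block. The active copy was idle for the $nr\ge m$ rounds before this block, or has never been used. Its state at the start of the block is therefore unaffected by the replacement. Let $\bar p$ be its FTRL point at that time.

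On every history under consideration, the strategy in round $t$ is within $\eta j+2\delta$ of $\bar p$. If the actual block contains no reset, the actual strategy is within $2\delta$ of $\bar p$. Round $t$ thus contributes at most $\eta j+4\delta$ in a block without resets, and at most $2\eta j+4\delta$ otherwise. At most $q+n+1$ blocks contain a reset. Hence
$$S_m(f)\le\tfrac12\eta rT+4\delta T+\tfrac12(q+n+1)\eta r^2.$$

The assumptions imply $m\to\infty$, so $r=(1+o(1))m/n$. They also give
$$(q+n+1)r=O\big(m+R\sqrt{T/m}\big)=o(T).$$
Therefore
$$S_m(f)\le\big(\tfrac12+4\lambda+o(1)\big)(1+\lambda)\big(1+\tfrac1n\big)\frac{\Phi(0)mT}R.$$
Let $\lambda\to0$, $n\to\infty$ and $\Phi(0)\to D$. ∎

### A.4 Proof of Corollary 3.4

The upper bounds follow by running the algorithms above on the vectors $u_1(\cdot,b_t)$.

For the lower bounds, we turn an algorithm for the game into one for linear rewards. To each reward $g$ we assign a mixed action $y(g)$ of player 2. We feed the game algorithm independent samples $b_t\sim y(g_t)$ and take its mean strategy $\bar p_t$. Using the same samples on a common prefix shows that this does not increase stability. Since $b_t$ is independent of the past, the regret of $\bar p_t$ against the sequence $y(g_t)$ is at most $R$.

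*General games.* Let $a$ be a best response to the uniform mixed action, and let $b$ be a column against which $a$ is not optimal. Take the segment from $b$ to the uniform action, extended slightly beyond it. On this segment, $\max_{a'}u_1(a',y)-u_1(a,y)$ is nonnegative, zero at an interior point, and positive at $b$. It is therefore not affine, and so has an interior kink $y_0$.

This gives best responses $a_-,a_+$ to $y_0$ and a vector $w$ such that $y_0\pm w$ are mixed actions and $u_1(a_-,w)<u_1(a_+,w)$. For $g\in[-1,1]$, set $y(g)=y_0+gw$ and output $z_t=u_1(\bar p_t,w)$. Since $u_1(a_\pm,y_0)\ge u_1(\bar p_t,y_0)$, the regret bound implies
$$\sum_tg_t\big(u_1(a_\pm,w)-z_t\big)\le R.$$
So $z_t$ has regret at most $R$ against the interval $[u_1(a_-,w),u_1(a_+,w)]$. Its stability is at most a constant times that of the game algorithm. Section A.2 permits outputs outside the interval, so the lower bound in (b) follows.

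*The game $\mathcal G_k$.* Every vector in $[0,1]^k$ is the mean of a distribution on $\{0,1\}^k$. The simulation therefore transfers (c) without loss.

The regularizer $\frac14\sum_ip_i\ln p_i$ gives $D_k\le\frac14\ln k$ by Pinsker's inequality. The regularizer $x^2/2$ on $[-\frac12,\frac12]$ gives $D_2\le\frac18$. The lower bounds on $D_k$ follow from Lemma A.1 and the two plans below. Both use symmetric distributions, because complementing a binary vector negates it modulo constants.

- **Plan I** ($k=2$). Draw uniformly from $\{(1,0),(0,1)\}$ until the two coordinates of $X$ differ by $n=\lfloor1/(2\varepsilon)\rfloor$. Then $h(X)=n/2$ and $\mathbb E\tau=n^2$. Sufficiently deep finite truncations have values tending to $\frac14-\frac18=\frac18$.
- **Plan II.** Draw $\lfloor\mu_k^2/(4\varepsilon^2)\rfloor$ vectors uniformly from $\{0,1\}^k$. By the central limit theorem and bounded second moments, the value tends to $\mu_k^2/4-\mu_k^2/8=\mu_k^2/8$. ∎

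### A.5 Proof of Theorem 3.5

*Upper bound.* Fix a potential, and let $J=\lceil\log_2(\sqrt{mT}/R)\rceil$ and $\delta=\sqrt{mJ/T}$. If $\delta>1$, the trivial bound $O(T)$ for FTRL suffices.

Otherwise use epochs $i=0,\dots,J$ with rates $\eta_i=\Phi(0)/(2^{i-1}R)$. Epoch $i<J$ runs a fresh overshooting FTRL with parameters $\eta_i,\delta$ until it has made $\lceil16\Phi(0)/\delta^2\rceil$ resets. Epoch $J$ runs ordinary FTRL.

Apart from a total of $\eta_0T\le R/2$, a completed epoch $i$ has regret at most $-2^{i-1}R$ by Lemma A.3. The last epoch reached, say $i$, has regret at most $2^{i-1}R$. These terms sum to $R/2$, so the total regret is at most $R$.

Let $a_t$ be the anchor in round $t$, with $a_t=p_t$ in epoch $J$. Then $\|p_t-a_t\|\le\delta$. For large $C$ we have $\eta_0\le\delta$. Counting resets, changes of epoch and the final epoch, the path $(a_t)$ has length $O(J/\delta+J+\eta_JT)$. Hence
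$$M_m(f)\le2\delta T+O(mJ/\delta+m\eta_JT)=O(\sqrt{mTJ}).$$

*Lower bound.* Choose $v\in B$ with $w=h(v)+h(-v)>0$, and set
$$J=\min\Big\{\Big\lfloor\log_2\frac{w\sqrt{mT}}{8R}\Big\rfloor,\Big\lfloor\frac Tm\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac T{mJ}\Big\rfloor\ge\frac T{2mJ}.$$
For small $c$ we have $J\ge1$. Phase $i=1,\dots,J$ consists of $n$ blocks of $m$ rounds. Each block repeats $\pm2^{i-J}v$ with an independent uniform sign. Any remaining rewards are zero.

Let $m_i$ be the expected sum of $\|p_t-p_{t-m}\|$ over phase $i$. Since $p_{t-m}$ is independent of the sign in round $t$, the learner's expected reward in phase $i$ is at most $2^{i-J}m_i$.

Apply the regret bound to the sequence that is zero after phase $i$. By Jensen's inequality, the earlier phases can only increase the expected benchmark. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$. Thus
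$$2^{J-i}R\ge\frac{wm}2\sqrt{\frac n2}-\sum_{l\le i}2^{l-i}m_l.$$
Summing over $i$ gives
$$2M_m(f)\ge2\sum_lm_l\ge\frac w4\sqrt{mTJ}-2^JR\ge\frac w8\sqrt{mTJ},$$
which has the claimed order. ∎

## B Proofs of results from Section 4

**Proof of Theorem 4.1.** Apply Lemma A.2 with Plan I if $k=2$ and Plan II otherwise, playing the action $0$ whenever a constant vector is drawn. The values of these plans tend to $2\kappa_k$, and each plan uses the same distribution at every node.

We can therefore sum (8) over $s$ inside the expectation over $v$. Whenever the right side of (4) is positive, some fixed $j\le m$ and $v\in\{0,1\}^k$ make
$$\sum_{s=0}^{T-L}\langle v,f(g_{1:s}v^j)-p_{s+j+1}\rangle$$
at least that large.

Let $b_t=g_t$ and $u_2(i,b)=v_i$. This utility does not depend on $b$, so player 2 has zero external regret on every sequence. The sum above is its $j$-memory policy regret against the action $v$, with $m$ rounds omitted. Each omitted round contributes at least $-1$. Hence $P_j$ is at least the right side of (4) minus $m$.

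Both claims now follow from the parameter choices at the end of Section A.2, with $2\kappa_k$ as the limiting plan value. The memory used there is $O(R)$, so the extra term is absorbed. ∎

**Proof of Proposition 4.2.** The regret bounds hold at every intermediate time, because an opponent can finish the game with fair coins. Let $\bar a_s$, $\bar b_s$ and $\bar c_s$ be the expected sums of $a_t$, $b_t$ and $a_tb_t$ over $t\le s$. The two regret bounds read
$$|\bar b_s|-\bar c_s\le2R,\qquad|\bar a_s|+\bar c_s\le6R.$$
So $-2R\le\bar c_s\le6R$ and $|\bar a_s|,|\bar b_s|\le8R$. Player 2 thus earns at most $T/2+3R$ in expectation.

Suppose player 2 switches to $+1$ after round $s\le T-L$, and let $\alpha_{s,j}$ be the resulting mean of $a_{s+j+1}$. The regret bound of player 1 against the action $+1$ gives
$$\sum_{j=0}^m(1-\alpha_{s,j})\le2R+\bar c_s-\bar b_s\le16R.$$
The expected counterfactual utility of player 2 in round $s+j+1$ is $\frac23-\frac16(1-\alpha_{s,j})$. Sum over $s$, average over $1\le j\le m$, and discard the nonnegative counterfactual utilities of the other rounds. This yields
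$$\frac1m\sum_{j=1}^m\mathbb EP_j\ge(T-m)\Big(\frac23-\frac{8R}{3m}\Big)-\frac T2-3R,$$
which implies the claim. ∎

**Proof of Theorem 4.3.** Let $\eta=\min\{1/(4m),\sqrt{(\ln k)/T}\}$. Let $Q(b_{1:s})$ be the MWU strategy, proportional to $\exp(\eta\sum_{t\le s}u_1(\cdot,b_t))$. For an action $b$, $s\ge1$ and $0\le j<m$, define
$$e_{s,j}=Q(b_{1:s}b^j)-Q(b_{1:s-1}b^{j+1}).$$
The algorithm plays
$$f(b_{1:s}b^m)=Q(b_{1:s}b^m)+\sum_{j=0}^{m-1}e_{s,j}\qquad(s\ge1),$$
and $f=Q$ on all other histories.

*The output is a distribution.* The coordinates of each $e_{s,j}$ sum to zero. Coordinatewise,
$$Q(b_{1:s-1}b^{j+1})\le e^{2\eta}Q(b_{1:s}b^j),\qquad Q(b_{1:s}b^j)\le e^{\eta m}Q(b_{1:s}b^m).$$
The correction therefore removes at most a fraction $m(e^{2\eta}-1)e^{\eta m}\le\frac34e^{1/4}<1$ of each coordinate.

*Regret.* The two exponent vectors in $e_{s,j}$ differ by a vector in $[-\eta,\eta]^k$. The softmax map is $\frac14$-Lipschitz from oscillation to total variation, so $\|e_{s,j}\|\le\eta/2$.

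The correction vanishes if $b_s=b$. On the actual sequence it can thus be nonzero only when the current run has length exactly $m$, which happens at most $T/m$ times. Hence
$$\sum_{t=1}^T\|p_t-Q(b_{1:t-1})\|\le\eta T/2.\tag{9}$$
MWU has regret at most $(\ln k)/\eta+\eta T/8$. Adding (9) gives the stated regret bound.

*Policy regret.* Fix $b$, and let $y_t$ be $b_{1:t-1}$ with its last $m$ entries replaced by $b$. Replacing one entry at a time gives
$$Q(b_{1:t-1})-Q(y_t)=\sum_{s=\max\{1,t-m\}}^{t-1}e_{s,t-1-s}.$$
Summed over $t$, the right side contains each $e_{s,j}$ with $s+j\le T-1$ exactly once. By construction, $\sum_t[f(y_t)-Q(y_t)]$ contains each $e_{s,j}$ with $s\le T-1-m$ exactly once. All but at most $m(m+1)/2$ terms cancel, so
$$\Big\|\sum_{t=1}^T\big[f(y_t)-Q(b_{1:t-1})\big]\Big\|\le\frac{\eta m(m+1)}4\le\frac m8.$$
Together with (9), this gives $\|\sum_t[f(y_t)-p_t]\|\le\eta T/2+m/8$. Since $u_2(\cdot,b)$ is linear with coefficients in $[0,1]$, we conclude that $P_m\le P_0+\eta T/2+m/8$. ∎
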